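# Exact laws of opportunity loss and the Pythagorean theorem of Sharpe ratio beyond variance, in Gaussian and elliptical markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the mean–variance model, Shinzato obtained a Pythagorean theorem of the Sharpe ratio and two opportunity losses, and asked for a geometrical interpretation and for further relations. We answer both questions for general positive, positively homogeneous risk measures, at finite numbers of assets and periods. In an elliptical market and for every convex risk measure, the expected first opportunity loss is exactly the average of the expected second one over the sizes of the problem. In a Gaussian market and for every convex risk measure, the optimal portfolio is exactly a Gaussian scale mixture. Its law obeys a duality between a risk measure with $d$ free weights and the polar risk measure with $p-d$ free weights, where $p$ is the number of periods. In the same market, the Pythagorean theorem is exact for no convex risk except a quadratic one, but a sum rule bounds its error even for nonconvex risk. For all law-invariant convex deviation measures the mean square error is $O(1/[m\log(ep/m)])$, where $m=\min(d,p-d)$. We also determine, up to absolute constants, the worst excess variance of the optimal portfolio in this class.

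## I. INTRODUCTION

An investor who minimizes risk on a finite record of returns obtains a portfolio that looks safer than it is. When the number of assets is comparable to the number of periods, this distortion is as large as the risk itself. It also depends on how risk is measured. Variance has been the standard since Markowitz [1], but absolute deviation, expected shortfall and maximal loss are all in use, and none of them gives an optimal portfolio in closed form.

Several approaches have been taken (see Table I). Kondor *et al.* compared the noise sensitivity of these risk measures by simulation [2]. Ciliberti *et al.* treated absolute deviation and expected shortfall by replica analysis [3,4], and Varga-Haszonits *et al.* treated the mean–variance frontier [5]. For the equivalent regression problem, high-dimensional limits were obtained for convex losses [6–8]. Exact distributions at finite size were found for variance by Okhrin and Schmid and by Kan and Smith [9,10], using Wishart theory.

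Shinzato studied the self-averaging of the minimal variance [11]. He then derived three relations that do not depend on the means and variances of the assets [12]:
$$S^2(R^*)=S^2(R_1)+S^2(\infty),\qquad \kappa=\frac{\alpha}{\alpha-1},\qquad \kappa'=\Big(\frac{\alpha}{\alpha-1}\Big)^2. \tag{1}$$
Here $\alpha$ is the number of periods per asset. The first relation is the Pythagorean theorem of the Sharpe ratio, and $\kappa,\kappa'$ are the opportunity losses. He left open the geometrical meaning of the first relation and the existence of further relations of this kind.

**Table I.** Scope of related studies.

| Studies | Risk | Size | Approach |
|---|---|---|---|
| [3,4] | absolute deviation, shortfall, maximal loss | limit | replica analysis |
| [5,11,12] | variance | limit | replica analysis |
| [6–8] | convex losses | limit | cavity method, message passing, Gaussian comparison |
| [9,10] | variance | finite | Wishart theory |
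| This paper | positive and positively homogeneous | finite | geometry of the frontier |

For variance, it is familiar that Sharpe ratios can be read as cosines (see, e.g., Ref. [13]). The substantial question is which laws survive when risk is not quadratic. We regard the in-sample efficient frontier as a random plane body and prove the following.

1. In an elliptical market, the expected opportunity losses satisfy an exact relation for every convex risk measure. Without convexity it becomes an inequality (Theorem 1).
2. In a Gaussian market, the optimal portfolio of every convex risk measure is a Gaussian scale mixture and obeys an exact duality (Theorem 2). For example, with two periods per free weight, minimizing the mean absolute deviation and minimizing the largest absolute deviation give portfolios with the same distribution.
3. In an elliptical market, the error in the Pythagorean theorem is controlled by the gain from one more asset, whether or not the risk is convex (Theorem 3).
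4. In a Gaussian market, this error vanishes as $p\to\infty$, uniformly over all law-invariant convex deviation measures and all numbers of assets up to $p$. Up to a constant, maximal loss has the largest excess variance in this class (Theorem 4).

Theorems 3 and 4 are related to Milman's theorem that quotients of subspaces can be nearly Euclidean [14], and to Tikhomirov's use of order statistics for sections of symmetric spaces [15]. Comparing problems that differ by one variable is the idea of the cavity method [6]. Here the comparison is exact.

Section II sets up the model, and Section III constructs the plane body. Section IV contains the four theorems, Section V checks them on solvable cases, and Section VI concludes. Two proofs are placed in the appendices.

## II. MODEL SETTING

We consider $N$ assets and $p$ periods, $2\le N\le p$, with short selling allowed. The vector of mean returns is $r$. We assume that it is not parallel to $\mathbf 1=(1,\dots,1)^{\rm T}$. The matrix of returns minus their means is
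$$X=\Sigma^{1/2}Z\in\mathbb R^{N\times p},$$
where $\Sigma$ is any positive definite matrix.

The market is *elliptical* if $Z$ has rank $N$ almost surely and $OZ$ has the law of $Z$ for every orthogonal matrix $O$. This allows multivariate Student returns, common stochastic volatility and common autocorrelation. The market is *Gaussian* if the entries of $Z$ are independent standard normals. Independent non-Gaussian returns, which Ref. [12] also allows, are not treated here.

A *risk measure* is a continuous function $\rho$ on $\mathbb R^p$ such that $\rho(cz)=c\rho(z)$ for $c\ge0$ and $\rho(z)>0$ for $z\ne0$. Convexity is assumed only where stated. The risk of a portfolio $w$ is $\rho(X^{\rm T}w)$. The mean–variance model, marked MV, is $\rho(z)=|z|$. We write
$$\mathcal B=\{\rho\le1\},\qquad \rho^*(y)=\max_{z\in\mathcal B}y^{\rm T}z,$$
and call $\rho^*$ the polar risk measure.

If $T=p+1$ periods are observed and the sample mean is subtracted, returns lie in the $p$-dimensional space $\mathbf 1^\perp\subset\mathbb R^T$. A Gaussian market remains Gaussian on this space. A *law-invariant deviation measure* is a convex risk measure on $\mathbf 1^\perp$ that is invariant under permutations of the periods [16]. Examples are the standard deviation, semideviation, absolute deviation, expected shortfall and maximal loss of the centered returns.

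We minimize risk under the budget constraint $\mathbf 1^{\rm T}w=1$, possibly together with the return constraint $r^{\rm T}w=R$ or other linear equalities. Let $d$ be the dimension of the feasible set, and put $n=d+1$. Thus $n=N$ under the budget constraint alone, and $n=N-1$ under both constraints.

Let $w^{\rm OR}$ be the feasible portfolio that minimizes $w^{\rm T}\Sigma w$, as in operations research, and let $\sigma^2$ be the minimum. Every feasible portfolio has the form
$$w=w^{\rm OR}+\sigma\Sigma^{-1/2}\sum_{j=2}^n b_jo_j,$$
where $o_1=\Sigma^{1/2}w^{\rm OR}/\sigma,o_2,\dots,o_n$ are orthonormal. After a rotation of $Z$, the minimal risk is therefore $\sigma F_n$, where
$$F_n=\min_{b\in\mathbb R^{n-1}}\rho\Big(z_1+\sum_{j=2}^nb_jz_j\Big) \tag{2}$$
and $z_j$ are the rows of $Z$. We denote the minimizer by $b=(b_2,\dots,b_n)$ and set
$$q_n=1+|b|^2,\qquad \lambda_n=F_n/F_n^{\rm MV}.$$
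The optimal portfolio $w^*$ satisfies $w^{*\rm T}\Sigma w^*=\sigma^2q_n$.

A fixed portfolio has expected squared risk $c_\rho w^{\rm T}\Sigma w$, where $c_\rho=E\rho(z_1)^2$. Up to a common factor, the three risks compared in Ref. [12] are thus $\varepsilon=\sigma^2F_n^2$, $\varepsilon^{\rm OR}=c_\rho\sigma^2$ and $\varepsilon'=c_\rho\sigma^2q_n$. We define the expected opportunity losses by
$$\kappa_n=E\Big[\frac{\varepsilon^{\rm OR}}{\varepsilon}\Big]=c_\rho E[F_n^{-2}],\qquad \kappa_n'=E\Big[\frac{\varepsilon'}{\varepsilon}\Big]=c_\rho E[q_nF_n^{-2}]. \tag{3}$$
If $c_\rho=\infty$, we use the right-hand expressions with $c_\rho$ replaced by 1.

## III. GEOMETRICAL ANALYSIS

A *star body* is a plane set, star-shaped about the origin, whose boundary is a polar curve $l(\theta)$ with $l$ continuous and positive. Let $h(\phi)$ be its support function in the direction $(\cos\phi,\sin\phi)$. Brackets $\langle\cdot\rangle$ denote averages over the angle. Put
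$$t=\frac{h'}h,\qquad \Lambda(x)=x\arctan x-\tfrac12\log(1+x^2).$$
The function $\Lambda$ is even and $\Lambda''(x)=1/(1+x^2)$. Hence it is convex and
$$\tfrac25\min(1,x^2)\le\Lambda(x)\le\tfrac12x^2. \tag{4}$$

**Lemma 1.** *Every star body satisfies*
$$\langle l^2\rangle+\langle h'^2\rangle\le\langle h^2\rangle,\qquad \langle\Lambda(t)\rangle\le\langle\log(h/l)\rangle. \tag{5}$$
*In each inequality, equality holds if and only if the body is convex. For a convex body, $h'/h$ and $l'/l$ have the same distribution under a uniform angle.*

The first equality is the classical area formula [17]. All parts are elementary and are proved in Appendix A.

Now let
$$\mathcal L_n=\Big\{a\in\mathbb R^n:\ \rho\Big(\sum_{j\le n}a_jz_j\Big)\le1\Big\},$$
and let $K_n$ be its projection on the coordinates $(a_1,a_n)$. This is a star body, and it is convex when $\rho$ is convex.

**Lemma 2.** *In an elliptical market with $n\ge2$, the law of $K_n$ is invariant under rotations and reflections. Almost surely the minimizer in Eq. (2) is unique and*
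$$h(0)=1/F_n,\qquad l(0)=1/F_{n-1},\qquad t(0)=b_n. \tag{6}$$

*Proof.* The law of $\mathcal L_n$ is orthogonally invariant because that of $Z$ is. By homogeneity, the points of $\mathcal L_n$ with largest first coordinate are the points $(1,b)/F_n$, with $b$ a minimizer.

A support function is differentiable in almost every direction. In such a direction the maximizing point is unique and equals the gradient. By invariance, this holds almost surely in the first coordinate direction. This gives uniqueness and the values of $h(0)$ and $t(0)$. Finally, $l(0)$ is the largest $a_1$ subject to $a_n=0$, which is $1/F_{n-1}$. ∎

In a Gaussian market we can factor out the part of $K_n$ that is already present for variance. Let $H={\rm span}(z_2,\dots,z_{n-1})$. The projections of $z_n$ and $z_1$ on $H^\perp$ are independent standard Gaussian vectors in dimension $p-d+1$. By Gram–Schmidt they equal $\chi f_2$ and $\chi'f_1-\gamma f_2$, where $f_1,f_2$ are orthonormal and
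$$\chi^2\sim\chi^2_{p-d+1},\qquad \chi'^2\sim\chi^2_{p-d},\qquad \gamma\sim N(0,1).$$
These three variables are independent of each other and of the uniformly distributed triple $(H,f_1,f_2)$. Note that $\chi'=F_n^{\rm MV}$.

Let $W={\rm span}(f_1,f_2)$, with coordinates given by $f_1,f_2$, and let $P_W$ be the orthogonal projection on it. Directly from the definitions,
$$K_n^0:=P_W\big(\mathcal B\cap(H\oplus W)\big)=MK_n,\qquad M=\begin{pmatrix}\chi'&0\\-\gamma&\chi\end{pmatrix}. \tag{7}$$
The body $K_n^0$ is independent of $M$, and its law is invariant under rotations and reflections. For variance it is the unit disc.

We mark the functions of $K_n^0$ by a superscript 0 and define
$$\Upsilon_d=t^0(0),\qquad \nu_d=E\Upsilon_d^2 .$$
Equations (6) and (7) give the first two of the relations
$$b_n=\frac{\gamma+\chi'\Upsilon_d}{\chi},\qquad h^0(0)=\frac1{\lambda_n},\qquad l^0(0)\overset{\rm law}=\frac1{\lambda_{n-1}}. \tag{8}$$
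For the third, observe that both $1/l^0(0)$ and $\lambda_{n-1}$ have the form $\min_{x\in H}\rho(f+x)$, where $f$ is a uniform unit vector orthogonal to $H$. In particular, $\lambda_n$ is independent of $F_n^{\rm MV}$, as is also clear for $n=1$.

## IV. DISCUSSION

### A. Relation between the opportunity losses

Let $\Delta_n=E\log(F_{n-1}/F_n)\ge0$ be the in-sample gain from one more free weight.

**Theorem 1.** *In an elliptical market, for every risk measure and $2\le n\le N$,*
$$\kappa_n'+(n-1)\kappa_{n-1}\le n\kappa_n,\qquad E\Lambda(b_n)\le\Delta_n. \tag{9}$$
*If $\rho$ is convex, both are equalities, and*
$$\kappa_n=\frac{\kappa_1'+\kappa_2'+\dots+\kappa_n'}{n}. \tag{10}$$
*Infinite values are allowed.*

*Proof.* Apply Lemma 1 to $K_n$ and take expectations. By invariance, each angular average may be replaced by the value at angle 0. Equation (6) then gives the second inequality, and also
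$$E[F_{n-1}^{-2}]+E[b_n^2F_n^{-2}]\le E[F_n^{-2}].$$
The rows $z_2,\dots,z_n$ are exchangeable, so $(n-1)E[b_n^2F_n^{-2}]=E[|b|^2F_n^{-2}]$. Multiplying the display by $n-1$ and adding $E[F_n^{-2}]$ proves the first inequality. If $\rho$ is convex, so is $K_n$, and equality holds throughout. Equation (10) follows by induction from $\kappa_1'=\kappa_1$. ∎

The quantity $\kappa_n$ involves only the in-sample minimum, whereas $\kappa'_n$ involves the true risk of the chosen portfolio. For convex risk, the first sequence determines the second wherever it is finite. For nonconvex risk, the slack in the first inequality is $c_\rho(n-1)/\pi$ times the expected area between $K_n$ and its convex hull.

Suppose that $\kappa_n'$ converges boundedly to a continuous function of $p/n\in[\alpha_0,\infty)$. Then Eq. (10) becomes, for $\alpha>\alpha_0$,
$$\kappa'=\kappa-\alpha\frac{d\kappa}{d\alpha}.$$
The pair in Eq. (1) is one solution of this equation.

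### B. Dual optimization problem

Let $\rho$ be convex and put $Y=\{\rho^*\le1\}$, so that $\rho(z)=\max_{y\in Y}y^{\rm T}z$. The minimax theorem gives
$$F_d=\max\{y^{\rm T}z_1:\ y\in Y,\ y^{\rm T}z_2=\dots=y^{\rm T}z_d=0\}. \tag{11}$$
This is a convex function of $z_1$. In a Gaussian market it is almost surely differentiable at $z_1$, and its gradient is the unique maximizer $y_d$. Put $\tau_d=|y_d|/F_d$.

**Theorem 2.** *Consider a Gaussian market, a convex risk measure, and $1\le d=n-1\le p-1$.*

*(a) The error vector $b$ has the law of $\tau_d\,\xi$, where $\xi\sim N(0,I_d)$ is independent of $\tau_d$. If $d\le p-2$, then*
$$\frac{Eq_n}{Eq_n^{\rm MV}}=\mathcal I_d(\rho):=1+\frac{d(p-d)}{p-1}\,\nu_d. \tag{12}$$

*(b) With $\mathcal I_d$ defined by the last expression for every $d$,*
$$\Upsilon_d(\rho)\overset{\rm law}=\Upsilon_{p-d}(\rho^*),\qquad \mathcal I_d(\rho)=\mathcal I_{p-d}(\rho^*),\qquad \lambda_j(\rho)\overset{\rm law}=\frac1{\lambda_{p+1-j}(\rho^*)}\quad(1\le j\le p). \tag{13}$$

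*(c) If $p=2d$, the optimal portfolios for $\rho$ and for $\rho^*$ have the same distribution.*

*Proof.* (a) For $K_n$, the number $1/l(\theta)$ is the value of Eq. (11) with $z_1$ replaced by $z_1\cos\theta+z_n\sin\theta$. Hence
$$l'(0)/l(0)=-y_d^{\rm T}z_n/F_d .$$
Since $z_n$ is independent of $z_1,\dots,z_d$, this is $\tau_d$ times an independent standard normal. By Lemma 1 and invariance, it has the law of $t(0)=b_n$. Both $b$ and $\tau_d\xi$ are spherically symmetric, so equality of one marginal implies equality of their laws.

Equation (8) now gives
$$E\tau_d^2=Eb_n^2=\frac{1+(p-d)\nu_d}{p-d-1}. \tag{14}$$
Since $Eq_n=1+d\,Eb_n^2$, and $\nu_d=0$ for variance, Eq. (12) follows.

(b) Let $H'=(H\oplus W)^\perp$, which has dimension $p-d-1$. Polarity exchanges sections and projections. The polar body of $K_n^0$ in $W$ is therefore
$$W\cap P_{H\oplus W}Y=P_W\big(Y\cap(H'\oplus W)\big).$$
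The triple $(H',f_1,f_2)$ is uniformly distributed, so this is the body (7) for $\rho^*$ with $p-d$ free weights.

Its support function is $1/l^0$, whose logarithmic derivative is $-(l^0)'/l^0$. Lemma 1 and reflection symmetry give the first identity, and the second follows from it. Comparing the support function $1/l^0(0)$ with Eq. (8) gives the third for $j=d\le p-1$. Exchanging $\rho$ and $\rho^*$ gives it for $j=p$.

(c) By Eqs. (8) and (13), $b_n$ has the same law in the two problems. Spherical symmetry extends this to $b$. ∎

Part (a) extends the multivariate $t$ law of the mean–variance weights [9] to every convex risk measure. Part (c) applies in particular to $\|z\|_1$ and $\|z\|_\infty$.

We record one more formula. Let $y$ maximize $y^{\rm T}f_1$ over $Y\cap H^\perp$. The argument of part (a), applied to $K_n^0$, shows that $\Upsilon_d$ has the law of $-y^{\rm T}f_2/y^{\rm T}f_1$. Given $H$ and $f_1$, the vector $f_2$ is uniform on a sphere in $p-d$ dimensions. Therefore
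$$(p-d)\,\nu_d=E\tan^2\angle(y,f_1). \tag{15}$$

### C. Pythagorean theorem of the Sharpe ratio

Let $\mathcal F(R)$ be the minimal risk under the budget and return constraints, and put $S(R)=R/\mathcal F(R)$. Let $R_1$ be the almost surely unique minimizer of $\mathcal F$. Define
$$S(\infty)=\lim_{R\to\infty}S(R),\qquad S^*=\max_{w\ne0}\frac{r^{\rm T}w}{\rho(X^{\rm T}w)} .$$
When the maximizing portfolio has positive budget, $S^*$ is the maximum $S(R^*)$ along the frontier.

These ratios can be read from the plane body
$$\mathcal K=\{(\mathbf 1^{\rm T}w,\ r^{\rm T}w):\ \rho(X^{\rm T}w)\le1\}.$$
The height of its highest point is $S^*$. The height of its rightmost point is $S(R_1)$. The height at which it meets the positive vertical axis is $S(\infty)$.

For quadratic risk, $\mathcal K$ is a centered ellipse, and the last two points are the ends of conjugate radii. In coordinates in which the ellipse is the unit disc, they form an orthonormal basis. Then $S(R_1)$ and $S(\infty)$ are the two components of the return functional, and $S^*$ is its length. This is the right triangle behind Eq. (1).

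For a general risk measure we measure the error by
$$D=\min\bigg\{1,\ \bigg|\frac{\sqrt{S^2(R_1)+S^2(\infty)}}{S^*}-1\bigg|\bigg\}.$$
We also let $D'$ be the smaller of 1 and the oscillation of $\log(\mathcal F/\mathcal F^{\rm MV})$ over $R\in\mathbb R$. It measures how far the whole frontier is from a dilated mean–variance hyperbola.

**Theorem 3.** *Let $\rho$ be any risk measure, and let $\Sigma$ and $r$ be arbitrary as in Section II.*

*(a) In an elliptical market, $ED^2\le230\,\Delta_N$.*

*(b) In a Gaussian market, $ED^2\le230\,\delta_N$, where $\delta_N=\Delta_N-\Delta_N^{\rm MV}\ge0$. For $u$ uniform on the unit sphere of $\mathbb R^p$,*
$$\sum_{N=2}^p\delta_N=E\log\big[\rho(u)\rho^*(u)\big]\le\log\frac{\max_{|z|=1}\rho(z)}{\min_{|z|=1}\rho(z)}. \tag{16}$$

*(c) In a Gaussian market with convex $\rho$, we have $\delta_N=E\Lambda(\Upsilon_{N-1})\le\nu_{N-1}/2$ and $ED'^2\le25\,\delta_N$. Moreover, $D=0$ almost surely if and only if $\rho^2$ is a quadratic form.*

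*Proof.* Orthonormalize $\Sigma^{-1/2}\mathbf 1$ and $\Sigma^{-1/2}r$, and use the results as coordinate directions 1 and $N$. Then $\mathcal K=AK_N$, where $A$ is deterministic and lower triangular with positive diagonal. In a Gaussian market we also have $\mathcal K=AM^{-1}K_N^0$. The matrix $AM^{-1}$ is of the same type and is independent of $K_N^0$.

Let $K$ denote $K_N$ in part (a) and $K_N^0$ in parts (b) and (c). Write the second row of the corresponding matrix as a positive multiple of $(\cos\vartheta,\sin\vartheta)$, with $0<\vartheta<\pi$. Up to a common factor,
$$S^*=h(\vartheta),\qquad S(R_1)=h(0)\big(\cos\vartheta+t(0)\sin\vartheta\big),\qquad S(\infty)=l(\pi/2)\sin\vartheta. \tag{17}$$

Let $\omega$ be the oscillation of $\log h$, and let $\Gamma=\log(h/l)$ at the angle $\pi/2$. By invariance and Eqs. (6) and (8), $E\Gamma=\Delta_N$ in part (a). In part (b),
$$E\Gamma=E\log\lambda_{N-1}-E\log\lambda_N=\delta_N,$$
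which is nonnegative because $\Gamma\ge0$. In both cases Lemma 1 gives $E\Lambda(t(0))=E\langle\Lambda(t)\rangle\le E\Gamma$. Since $\omega\le\pi\langle|t|\rangle$, Eq. (4) and Jensen's inequality give
$$E\min(1,\omega^2)\le25\,E\Gamma. \tag{18}$$

By Eq. (17), the ratio in the definition of $D$ is within a factor $e^{\pm\omega}$ of the length of
$$\big(\cos\vartheta+t(0)\sin\vartheta,\ e^{-\Gamma}\sin\vartheta\big).$$
This length differs from 1 by at most $\eta=[t(0)^2+(1-e^{-\Gamma})^2]^{1/2}$. It follows that $D\le2(\omega+\eta)$ when $\omega+\eta\le1/2$, and this bound is trivial otherwise. Therefore
$$D^2\le8\big[\min(1,\omega^2)+\tfrac52\Lambda(t(0))+\Gamma\big].$$
Taking expectations gives $ED^2\le228\,E\Gamma$, which proves both bounds on $D$.

The sum in Eq. (16) telescopes to $E\log\lambda_1-E\log\lambda_p$. In law, $\lambda_1=\rho(u)$ and $\lambda_p=\min\{\rho(z):u^{\rm T}z=1\}=1/\rho^*(u)$. Since $\rho^*(u)\le1/\min_{|z|=1}\rho(z)$, Eq. (16) follows.

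Now let $\rho$ be convex. The formula for $\delta_N$ is the equality case of Lemma 1. Each ratio $\mathcal F(R)/\mathcal F^{\rm MV}(R)$ is a value of $1/l^0$, and $\min h^0\le l^0\le\max h^0$. Thus Eq. (18) bounds $D'$.

It remains to show that $D=0$ forces $\rho^2$ to be quadratic, the converse having been explained above. The variable
$$\cot\vartheta=(\gamma+\chi A_{21}/A_{22})/\chi'$$
has a positive density on $\mathbb R$ and is independent of $K_N^0$. By Eq. (17), the squared support function of $K_N^0$ therefore agrees almost surely with a quadratic form on the upper half-plane. By invariance the same holds on the other three coordinate half-planes, and the forms agree on the overlaps. So $K_N^0$, and hence $K_N$, is a centered ellipse.

By invariance and continuity, the squared support function of $\mathcal L_N$ satisfies the parallelogram law on every plane. Thus $\mathcal L_N$ is almost surely a centered ellipsoid. It follows that $\rho^2$ satisfies the parallelogram law for almost every pair $(z_1,z_2)$, and by continuity for every pair. Hence it is a quadratic form. ∎

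Equation (16) bounds the mean square errors of all market sizes together. For example, if the ratio on its right is polynomial in $p$, their average over $N$ is $O(p^{-1}\log p)$. No convexity is needed for this.

### D. Law-invariant deviation measures

For law-invariant deviation measures there is a bound at every size, with no dependence on the measure.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Consider a Gaussian market with $1\le d=n-1\le p-1$, and put $m=\min(d,p-d)$. Every law-invariant deviation measure satisfies*
$$\nu_d+{\rm Var}(\log\lambda_n)\le\frac{C}{m\log(ep/m)}. \tag{19}$$
*Consequently, for $n=N$,*
$$ED^2+ED'^2\le\frac{C}{m\log(ep/m)}\le\frac C{\log p}. \tag{20}$$
*Moreover, with the supremum taken over all law-invariant deviation measures,*
$$\frac{c}{\log(ep/m)}\le\sup_\rho\mathcal I_d(\rho)-1\le\frac{C}{\log(ep/m)}, \tag{21}$$
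*and the maximal loss of the centered returns satisfies the lower bound.*

Equation (19) and the lower bound are proved in Appendix B. The other statements follow from Theorem 3, Eq. (12), and $m/2\le d(p-d)/(p-1)\le m$.

At a fixed ratio $\alpha>1$, the Pythagorean theorem therefore holds with error $O(N^{-1/2})$ for all these risk measures. To the same accuracy, the frontier is a hyperbola and the minimal risk is self-averaging.

## V. SOLVABLE EXAMPLES

We check the results analytically on three cases. None of these checks is used in the proofs.

*Mean–variance model.* Here $F_n^2\sim\chi^2_{p-n+1}$ is independent of $q_n$, and $c_\rho=p$. For $n\le p-2$,
$$\kappa_n=\frac p{p-n-1},\qquad \kappa_n'=\frac{p(p-1)}{(p-n)(p-n-1)}.$$
These satisfy $\kappa_n'=n\kappa_n-(n-1)\kappa_{n-1}$ and converge to Eq. (1). Since $|y_d|=1$, Theorem 2(a) gives the multivariate $t$ law.

*Absolute deviation with $p=n=2$.* Direct minimization shows that $b_2$ has the law of $\xi/\|g\|_\infty$, where $g$ is an independent standard Gaussian vector in $\mathbb R^2$. Theorem 2(a) gives $\sqrt2\,\xi/\|g\|_1$. The two laws agree, by a rotation through $\pi/4$. Also, $K_2^0$ is a randomly rotated square, so $\arctan\Upsilon_1$ is uniform on $[-\pi/4,\pi/4]$. Both $E\Lambda(\Upsilon_1)$ and $E\log(\|u\|_1\|u\|_\infty)$ equal $4\mathsf G/\pi-\frac32\log2$, where $\mathsf G$ is Catalan's constant.

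*Absolute deviation in the limit.* The limiting equations of Ref. [6] can be written as
$$E\varphi'(g)=\frac1\alpha,\qquad \mathcal I=\frac{\alpha^{-1}(1-\alpha^{-1})}{E[\varphi(g)(g-\varphi(g))]},$$
where $g$ is standard normal and $\varphi$ clips its argument at a symmetric threshold. They are unchanged when $\varphi(g)$ is replaced by $g-\varphi(g)$ and $\alpha^{-1}$ by $1-\alpha^{-1}$. This is formally consistent with Eq. (13).

## VI. CONCLUSION AND FUTURE WORK

The Pythagorean theorem of the Sharpe ratio and the opportunity losses describe one plane body, the in-sample efficient frontier. For convex risk in an elliptical market, its area gives an exact relation between the opportunity losses. In a Gaussian market, its polar body gives a duality between convex risk measures, and its departure from a disc gives a sum rule that controls the Pythagorean error. For law-invariant deviation measures in a Gaussian market, we bounded this departure at every size.

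Several questions remain. The proofs use rotation invariance, so finite-size corrections for independent non-Gaussian returns need another method. Uncentered expected shortfall, which can be negative, is outside our assumptions. We have shown that the order in Eq. (21) is sharp, but we have not shown this for Eq. (20). Finally, it would be interesting to know whether a slack in Eq. (9) that persists in the limit corresponds to replica symmetry breaking.

## APPENDIX A: PROOF OF LEMMA 1

First let the body be convex and smooth, with positive curvature. Put $\psi=\arctan t(\phi)$. The boundary point with outer normal angle $\phi$ has components $h$ and $h'$ along the normal and the tangent. Its polar angle is therefore $\theta=\phi+\psi$, and $l(\theta)\cos\psi=h(\phi)$. Hence
$$d\log l=\tan\psi\,(d\phi+d\psi)=\tan\psi\,d\theta,$$
so that $l'(\theta)/l(\theta)=t(\phi)$.

Since $\psi$ is periodic, $\oint f(\psi)\,d\psi=0$ for every continuous $f$. That is,
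$$\oint f(\psi)\,d\theta=\oint f(\psi)\,d\phi. \tag{A1}$$
This is the equality of distributions.

Next, $l^2d\theta=(h^2+h'^2)\,d\phi+h^2dt$, and $\oint h^2dt=-2\oint h'^2d\phi$. This gives the first equality in Eq. (5). For the second, integration by parts and Eq. (A1) give
$$\oint\log l\,d\theta=\oint\log l\,d\phi-\oint\psi\tan\psi\,d\theta=\oint\big(\log h-\log\cos\psi-\psi\tan\psi\big)\,d\phi,$$
and $\psi\tan\psi+\log\cos\psi=\Lambda(t)$.

A general convex body is a Hausdorff limit of such bodies. Both $h$ and $1/l$ are restrictions of convex functions, so their derivatives converge boundedly and almost everywhere. All three statements pass to the limit.

Finally, passing to the convex hull leaves $h$ unchanged and does not decrease $l$. If the body is not convex, it increases $l$ on an open set of angles. This gives the strict inequalities. ∎

## APPENDIX B: PROOF OF THEOREM 4

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Let $T=p+1$, $1\le d\le T/2$ and $L=\sqrt{\log(T/d)}$.

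Write $\bar z$ for the mean of the entries of $z\in\mathbb R^T$, and extend $\rho$ by $\rho(z)=\rho(z-\bar z\mathbf 1)$. We may then use the rows $g_1,\dots,g_d$ of a $d\times T$ standard Gaussian matrix $G$ in place of $z_1,\dots,z_d$. The main estimate is
$$E[q_d\tau_d^2]\le\frac C{dL^2}\qquad(T\ge100). \tag{B1}$$

We use three published results. Write $\mathsf w(U)=E\max_{y\in U}g^{\rm T}y$ for a standard Gaussian vector $g$.

* **Gordon's inequalities** [18], combined with Gaussian concentration. If $U$ is compact and lies in the ball of radius $s$, then with probability at least $1-e^{-x^2/2}$,
$$\min_{|a|=1}\max_{y\in U}a^{\rm T}Gy\ge\mathsf w(U)-s(\sqrt d+x). \tag{B2}$$
If $U$ is a compact subset of the unit sphere and $G'$ is standard Gaussian with $j$ rows, then with the same probability,
$$\min_{y\in U}|G'y|\ge\sqrt{j-1}-\mathsf w(U)-x. \tag{B3}$$
* **Wendel's formula** [19]. The probability that $k$ independent standard Gaussian vectors in $\mathbb R^j$ lie in an open half-space through the origin is $2^{1-k}\sum_{i<j}\binom{k-1}i$.
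* **Majorization** [20]. Let $A_k(z)$ be the mean of the $k$ largest entries of $z$, minus $\bar z$. Suppose that $A_k(z)\le A_k(z')$ and $A_k(-z)\le A_k(-z')$ for all $k\le T/2$. Then the centered $z$ is a convex combination of permutations of the centered $z'$. Hence $\rho(z)\le\rho(z')$.

**Step 1. A scale for the risk measure.** Fix a sufficiently large absolute constant $L_0$. If $L\le L_0$, put $\beta_k=1$ for all $k\le T/2$.

If $L>L_0$, let $k_0=\sqrt{dT}$, and let $\zeta(x)$ be the level that a standard normal exceeds with probability $x/T$. Put
$$\beta_k=\zeta(\max(k,d))\quad(k\le k_0),\qquad \beta_k=EA_k(g)\quad(k_0<k\le T/2).$$
In the second range, $\beta_k$ is of order $\sqrt{\log(T/k)}$. We have $\zeta(d)\le\sqrt2L$, and $\zeta(x)\ge L/2$ for $x\le32k_0$. The normal tail satisfies $\bar\Phi(s+x)\le e^{-sx}\bar\Phi(s)$ for $s,x\ge0$. Hence, when $\zeta(x)>0$,
$$\zeta(x/v)\le\zeta(x)+\frac{\log v}{\zeta(x)}\qquad(v\ge1). \tag{B4}$$

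In both cases define
$$Q=\sup\{\rho(z):\ A_k(\pm z)\le\beta_k\text{ for all }k\le T/2\}\in(0,\infty).$$
If $A_k(\pm z)\le x\beta_k$ for all $k$, then $\rho(z)\le xQ$. By majorization, if $A_k(\pm z)\ge x\beta_k$ for all $k$, then $\rho(z)\ge xQ$.

For centered $z$ and $k\le T/2$,
$$\frac{\|z\|_1}{2T}\le A_k(z)\le\frac{|z|}{\sqrt k}. \tag{B5}$$
The first inequality holds because $kA_k(z)$ is concave in $k$, vanishes at $0$ and $T$, and has maximum $\|z\|_1/2$. Since $cL/\sqrt k\le\beta_k\le CT$, it follows that for centered $z$,
$$cQT^{-2}|z|\le\rho(z)\le CQ|z|/L,\qquad\text{and so}\qquad\max_{y\in Y}|y|\le CQ/L. \tag{B6}$$
For $T<100$, this bounds $|\Upsilon_j|$ and the oscillation of $\log\lambda_j$ by a constant for every $j$, which proves Eq. (19). In Steps 2 to 6 we assume $T\ge100$.

**Step 2. Clipping a Gaussian vector.** We claim that $g=g'+g''$, with $g'$ obtained by clipping the entries of $g$, in such a way that
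$$\rho(g')\le(1+J)Q,\qquad EJ^2\le\frac C{L^4},\qquad E|g''|^2\le\frac d{512L^2},\qquad{\rm Var}\,|g''|^2\le\frac{Cd}{L^4}. \tag{B7}$$
Here $J=\max_{k,\pm}(A_k(\pm g')/\beta_k-1)_+$, so the first inequality is automatic. For $L\le L_0$, it suffices to clip at a large constant level.

For $L>L_0$, clip at $\pm\zeta(2^{-13}d)$. The bounds on $g''$ follow from $E(|g_\mu|-s)_+^j\le2\,j!\,\bar\Phi(s)s^{-j}$ with $j=2,4$. The vectors $g'$ and $g''$ are similarly ordered, so $A_k(g')\le A_k(g)$. By symmetry it is enough to treat the plus sign in $J$. There are three ranges.

* For $k\le d$, Eq. (B4) gives $A_k(g')\le\beta_k+C/L+|\overline{g'}|$.
* For $d<k\le k_0$, let $g_{(j)}$ be the $j$th largest entry, and put $\Theta=\max_jj/[T\bar\Phi(g_{(j)})]\ge1$. A union bound gives $P(\Theta>x)\le\sum_{j\ge1}(e/x)^j$, so $E\log^2\Theta\le C$. For $j\le k$, Eq. (B4) gives $g_{(j)}\le\beta_k+\log(k\Theta/j)/\beta_k$. Averaging over $j$ yields $A_k(g)\le\beta_k+(1+\log\Theta)/\beta_k+|\bar g|$.
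* For $k>k_0$, the function $A_k$ is $k^{-1/2}$-Lipschitz. Gaussian concentration gives $E\max_{k>k_0}(A_k(g)-\beta_k)_+^2\le CT^{-1/2}\log T\le C/L^4$.

In the first two ranges $\beta_k\ge L/2$, and in the third $\beta_k\ge c$. The means $\bar g$ and $\overline{g'}$ have second moments at most $1/T$. This proves Eq. (B7).

**Step 3. A rough lower bound on risk.** We claim that, outside an event of probability $CT^{-20}$,
$$\rho(G^{\rm T}a)\ge c_1Q|a|\qquad\text{for all }a\in\mathbb R^d, \tag{B8}$$
where $c_1>0$ is absolute.

If $L\le L_0$, apply Eq. (B2) to the set of centered sign vectors. Its width is $\sqrt{2Tp/\pi}\ge0.79\,T$ and its radius is at most $\sqrt T$. With $x=0.04\sqrt T$, we find that for every unit $a$, the centered $G^{\rm T}a$ has $\ell_1$ norm at least $0.04\,T$. Equation (B5) then gives the claim.

If $L>L_0$, apply Eq. (B2) to $\{\mathbf 1_I/k-\mathbf 1/T:|I|=k\}$ with $x=\sqrt k/L^2$, for each $k_0<k\le T/2$. Outside an event of probability $T\exp(-\sqrt T/(2\log^2T))$, every unit $a$ satisfies
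$$A_k(\pm G^{\rm T}a)\ge\beta_k-e^{-L^2/4}-L^{-2}\ge(1-C/L^2)\beta_k\ge\beta_k/2\qquad(k>k_0). \tag{B9}$$
The quantity $A_k$ is nonincreasing in $k$. Using Eq. (B9) at $\lfloor k_0\rfloor+1$, we get $A_k(\pm G^{\rm T}a)\ge cL\ge c\beta_k$ for $k\le k_0$. This proves Eq. (B8).

**Step 4. A precise lower bound on risk.** We claim that, outside an event of probability $C/d$,
$$F_d\ge F_-:=(1-C_1/L^2)Q, \tag{B10}$$
where $C_1\ge L_0^2$ is absolute. Only the case $L>L_0$ needs proof.

Fix an integer $j\in[d,k_0]$. By the binomial Chernoff bound, the $16j$ largest entries of $g_1$ all exceed $\zeta(32j)$, except with probability $e^{-4j}$. Their positions are independent of the other rows. By Wendel's formula, the probability that some linear combination of $g_2,\dots,g_d$ is negative at $15j$ of these positions is at most
$$\binom{16j}{j}\,2^{1-15j}(16e)^j\le2e^{-j}.$$
Sum these probabilities over $j$, and argue in the same way for $-g_1$. Outside an event of probability $Ce^{-d}$, the following holds for all such $j$ and all $z=G^{\rm T}a$ with $a_1=1$: each of $\pm z$ has at least $j$ entries above $\zeta(32j)$. By Eq. (B4), $\zeta(32j)\ge\zeta(j)-C/L$.

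The vector of row means of $G$ has norm distributed as $\chi_d/\sqrt T$. This norm is at most $1/L$, except with probability $e^{-T/(8L^2)}$. So if $|a|\le1/c_1$, then $|\bar z|\le C/L$, and hence
$$A_k(\pm z)\ge(1-C/L^2)\beta_k\qquad(k\le k_0).$$
Equation (B9) and $|a|\ge1$ give the same bound for $k>k_0$. Thus $\rho(z)\ge F_-$. If instead $|a|>1/c_1$, Eq. (B8) gives $\rho(z)\ge Q$. This proves Eq. (B10).

**Step 5. The dual optimizer is short.** We claim that
$$E|y_d|^2\le\frac{CQ^2}{dL^2}. \tag{B11}$$
For $d\le3$ this follows from Eq. (B6), so let $d\ge4$.

Let $\xi$ be a new standard Gaussian vector. Apply Step 2 to the standard Gaussian vector $g=(Lg_1+\xi)/\sqrt{1+L^2}$. For every $y\in Y$ with $g_1^{\rm T}y\ge F_-$,
$$\xi^{\rm T}y\le\sqrt{1+L^2}\,\big[(1+J)Q+|g''||y|\big]-LF_-\le Q(2LJ+C/L)+2L|g''||y|. \tag{B12}$$
With the same constant $C$, define
$$s_0=\frac{8Q}{\sqrt d}\,E[\,2LJ+C/L\mid g_1],\qquad U=\Big\{\frac y{|y|}:\ y\in Y,\ g_1^{\rm T}y\ge F_-,\ |y|\ge s_0\Big\}.$$
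Both depend only on $g_1$, and $Es_0^2\le CQ^2/(dL^2)$ by Eq. (B7).

By Eq. (B7) and Chebyshev's inequality, $E[|g''|^2\mid g_1]\le d/(256L^2)$ outside an event of probability $C/d$. When this holds and $U$ is nonempty, Eq. (B12) gives
$$\mathsf w(U)\le\sqrt d/8+\sqrt d/8.$$
Apply Eq. (B3), conditionally on $g_1$, to the rows $g_2,\dots,g_d$ with $x=\sqrt d/4$. Except with probability $e^{-d/32}$, no point of $U$ is orthogonal to all these rows.

The vector $y_d$ is orthogonal to them, and $g_1^{\rm T}y_d=F_d$. By Eq. (B10), we therefore have $|y_d|<s_0$ outside an event of probability $C/d$. On that event we use $|y_d|\le CQ/L$. This proves Eq. (B11).

**Step 6. The upper bounds.** When Eq. (B8) holds, $F_d\ge c_1Q\sqrt{q_d}$, so that $q_d\tau_d^2\le|y_d|^2/(c_1Q)^2$.

In all cases, Eq. (B6) gives $q_d\tau_d^2\le CT^4\,{\rm tr}\,V^{-1}$, where $V$ is the Gram matrix of the centered rows. Each diagonal entry of $V^{-1}$ has the law of $1/\chi^2_{T-d}$, so $E({\rm tr}\,V^{-1})^2\le C$. By the Cauchy–Schwarz inequality, the event on which Eq. (B8) fails contributes at most $CT^{-6}$. Together with Eq. (B11), this proves Eq. (B1).

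By Eq. (14), $\nu_d\le E\tau_d^2\le C/(dL^2)$.

Next, $F_d=\min_{a_1=1}\max_{y\in Y}a^{\rm T}Gy$ is positive and locally Lipschitz in $G$, outside an algebraic set of codimension greater than one. Its saddle point $(a,y_d)$ is almost surely unique, and its gradient is then $ay_d^{\rm T}$. The independence of $\lambda_d$ and $F_d^{\rm MV}$, followed by the Gaussian Poincaré inequality, gives
$${\rm Var}\log\lambda_d\le{\rm Var}\log F_d\le E[q_d\tau_d^2]\le\frac C{dL^2}.$$

The polar of a law-invariant deviation measure is again one. Equation (13) therefore transfers both estimates to indices above $T/2$. Since $m\le\min(n,T-n)\le2m$, Eq. (19) follows.

**Step 7. The lower bound.** By symmetry of the market, maximal loss may be replaced by $\rho(z)=\max_\mu z_\mu-\bar z$. Its polar is $T\max_\mu(-y_\mu)$, so $\nu_d=\nu_{p-d}$ by Eq. (13). We may thus assume $d\le p/2$.

The set $Y$ consists of the probability vectors minus $\mathbf 1/T$. Equation (11) is then a linear program with $d$ equality constraints. Its unique solution is a vertex, so the corresponding probability vector has at most $d$ nonzero entries. Consequently
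$$|y_d|^2\ge\frac1d-\frac1T\ge\frac1{2d},$$
and more than half of the entries of $y_d$ are equal. The same holds for the vector $y$ in Eq. (15).

The right side of Eq. (15) is therefore at least the mean squared distance from $f_1$ to the set of vectors with more than half of their entries equal. This is positive for each $T\ge3$. It stays bounded below as $T\to\infty$. Indeed, the empirical distribution of the entries of $\sqrt Tf_1$ tends to the standard normal law, so with probability tending to one no interval of length 1 contains more than $0.4\,T$ of them. Hence
$$(p-d)\,\nu_d\ge c .$$
This suffices for $T<100$. For $T\ge100$, it combines with Eq. (14) to give $\nu_d\ge cE\tau_d^2$.

Finally, $\rho=A_1$, so $Q\le\beta_1\le CL$. Apply Step 2 to $g_1$. Since $F_d=g_1^{\rm T}y_d$, Eq. (B11) gives
$$EF_d\le E\rho(g_1')+E\big[|g_1''||y_d|\big]\le CQ\le CL .$$
By Jensen's inequality, $E\tau_d^2\ge1/[2d(EF_d)^2]\ge c/(dL^2)$. Thus $\nu_d\ge c/(dL^2)$, which is the lower bound in Eq. (21). ∎

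## References

[1] H. Markowitz, J. Finance **7**, 77 (1952).

[2] I. Kondor, S. Pafka, and G. Nagy, J. Bank. Finance **31**, 1545 (2007).

[3] S. Ciliberti and M. Mézard, Eur. Phys. J. B **57**, 175 (2007).

[4] S. Ciliberti, I. Kondor, and M. Mézard, Quant. Finance **7**, 389 (2007).

[5] I. Varga-Haszonits, F. Caccioli, and I. Kondor, *Replica approach to mean-variance portfolio optimization*, arXiv:1606.08679.

[6] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14557 (2013).

[7] D. Donoho and A. Montanari, Probab. Theory Relat. Fields **166**, 935 (2016).

[8] C. Thrampoulidis, E. Abbasi, and B. Hassibi, IEEE Trans. Inf. Theory **64**, 5592 (2018).

[9] Y. Okhrin and W. Schmid, J. Econometrics **134**, 235 (2006).

[10] R. Kan and D. R. Smith, Manage. Sci. **54**, 1364 (2008).

[11] T. Shinzato, PLoS ONE **10**, e0133846 (2015).

[12] T. Shinzato, *Pythagorean theorem of Sharpe ratio*, arXiv:1703.02777.

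[13] M. Noguer i Alonso, *The mathematics of heuristic portfolio optimization (HPO)*, arXiv:2606.12612.

[14] V. D. Milman, Proc. Amer. Math. Soc. **94**, 445 (1985).

[15] K. E. Tikhomirov, J. Funct. Anal. **265**, 2074 (2013).

[16] R. T. Rockafellar, S. Uryasev, and M. Zabarankin, Finance Stoch. **10**, 51 (2006).

[17] L. A. Santaló, *Integral Geometry and Geometric Probability* (Addison-Wesley, 1976).

[18] Y. Gordon, Israel J. Math. **50**, 265 (1985); Lecture Notes in Math. **1317**, 84 (1988).

[19] J. G. Wendel, Math. Scand. **11**, 109 (1962).

[20] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer, 2011).
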